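# Competitive Equilibrium with Chores: A Tight Conditional Lower Bound on the Cost of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the time needed to find a competitive equilibrium with equal incomes (CEEI) depends on the accuracy, when the items are chores and preferences are linear. For $n$ agents and $m$ chores, Chaudhury, Garg, McGlaughlin and Mehta [CGMM22] find a $(1-\varepsilon)$-approximate CEEI, in which only the earnings are approximate, in time $\tilde O(n^4m^2/\varepsilon^2)$. When all disutilities are powers of $1+\alpha$, they find an exact CEEI in time $\tilde O(n^2m^2/\alpha^2)$. The recent CLS-hardness results for chores use unequal incomes and do not restrict either exponent.

Assuming the randomized Strong Exponential Time Hypothesis, indistinguishability obfuscation and injective pseudorandom generators, we prove the following for every $\delta>0$, where $|I|$ is the input length:

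- No algorithm finds a $(1-\varepsilon)$-approximate CEEI in time $\mathrm{poly}(|I|)/\varepsilon^{2-\delta}$. So the exponent 2 is optimal.
- No algorithm finds an exact CEEI in time $\mathrm{poly}(|I|)/\alpha^{2-\delta}$ when the disutilities are powers of $1+\alpha$ with exponents given in binary.

Both bounds follow from an unconditional reduction. It encodes a verifiable computation of $T$ steps in a small market with equal incomes, at accuracy close to $1/\sqrt T$.

## 1 Introduction

Competitive equilibrium with equal incomes divides items through prices. When the items are chores, each agent has to earn one dollar, and she does so with as little disutility as possible. The prices are at equilibrium if every chore gets done. We assume linear preferences throughout.

**Algorithms.** With goods, an exact equilibrium can be found in polynomial and even strongly polynomial time [DPSV08, Orl10]. With chores, the equilibria can form a disconnected set [BMSY17], and the known general polynomial-time algorithms are approximate. These include the exterior point method of [BCM22], the combinatorial algorithm of [CGMM22], and the greedy Frank–Wolfe method of [CKMN24]. The three differ in their dependence on the size of the market, but all pay a factor $1/\varepsilon^2$. The reason is the same in each case: an imbalance of $\varepsilon$ improves a Nash product by a factor of only $1+\Omega(\varepsilon^2)$. The same analysis gives the factor $1/\alpha^2$ in the exact algorithm of [CGMM22] for *$\alpha$-rounded* instances, whose disutilities are powers of $1+\alpha$.

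**Hardness.** Liu, Ma, Tao, Yang and Zheng [LMT+26] and Kroer, Mehta and Nan [KMN26] recently showed that exact equilibrium in the linear Fisher model with chores is CLS-complete. Both reductions use unequal earning requirements. Moreover, CLS-hardness is compatible with a running time of $\mathrm{poly}(|I|)/\varepsilon^{0.01}$. This leaves open whether the factor $1/\varepsilon^2$ comes from the analysis or from the problem.

We give evidence that it comes from the problem. A *verifiable line* $\mathcal L$ of length $T$ is a computation of at most $T$ steps, together with a circuit that recognizes the unique correct state at each time (Definition 4). The task is to find an end of the computation. Our first result needs no assumption.

**Theorem 1.** *Fix $\gamma>0$. Given a verifiable line $\mathcal L$ of length $T$, one can compute in time $T^{\gamma}|\mathcal L|^{O(1)}$ a chore division instance and a number $\varepsilon$ with*
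$$1/\varepsilon\le T^{1/2+\gamma}\,|\mathcal L|^{O(1)}.$$
*An end of $\mathcal L$ can be recovered within the same time from the leading bits of the prices of any $(1-\varepsilon)$-approximate CEEI. The disutilities lie in $[1,\mathrm{poly}(1/\varepsilon)]$, and can be taken to be either integers or powers of $1+\varepsilon$.*

Any improvement of the exponent 2 would therefore give a polynomial shortcut for every verifiable line. We rule out such shortcuts under two assumptions.

- **(A1)** For no $\delta>0$ does a bounded-error randomized algorithm decide the satisfiability of CNF formulas $\varphi$ with $k$ variables in time $2^{(1-\delta)k}|\varphi|^{O(1)}$. This follows from the randomized Strong Exponential Time Hypothesis.
- **(A2)** There exist an indistinguishability obfuscator for circuits and an injective length-doubling pseudorandom generator, both secure against polynomial-size circuits.

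**Theorem 2.** *Assume (A1) and (A2), and let $\delta,c>0$. No bounded-error randomized algorithm*

- *finds a $(1-\varepsilon)$-approximate CEEI of every instance $I$ with finite disutilities in time $O(|I|^c/\varepsilon^{2-\delta})$, or*
- *finds an exact CEEI of every $\alpha$-rounded instance $I$, given by $\alpha$ and the exponents in binary, in time $O(|I|^c/\alpha^{2-\delta})$.*

Some assumption is needed, since an exact CEEI can be found in polynomial time if P = NP. The theorem concerns the approximation used in [CGMM22], which is called *strongly* approximate in [CKMN24]. We do not claim the exponent 2 for the weaker notion that also allows suboptimal bundles.

**Organization of the rest of the paper.** Section 2 gives the model and the main ideas, and Section 3 discusses related work. Sections 4 and 5 contain the two halves of the reduction. Section 6 proves Theorems 1 and 2.

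## 2 Model and Technical Overview

There are $n$ agents and $m$ divisible chores, each in unit supply. Agent $i$ has disutility $d_{ij}\in(0,\infty)$ for chore $j$. At prices $p$, her minimum pain per buck is $\mathit{MPB}_i=\min_j d_{ij}/p_j$.

**Definition 3** ([CGMM22]). Prices $p\ge0$ and an allocation $(x_{ij})\ge0$ form a *$(1-\varepsilon)$-approximate CEEI* if

1. $\sum_i x_{ij}=1$ for every chore $j$,
2. $x_{ij}>0$ implies $d_{ij}/p_j=\mathit{MPB}_i$, and
3. $1-\varepsilon\le\sum_j x_{ij}p_j\le1+\varepsilon$ for every agent $i$.

An exact CEEI is the case $\varepsilon=0$. One always exists [BMSY17].

We measure time on a random access machine with logarithmic word size, and outputs are written in binary. The bounds of [CGMM22] count arithmetic operations. For the approximation problem, the upper bound $\mathrm{poly}(|I|)/\varepsilon^2$ also holds in our model, as we recall at the end of Section 6.

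**Definition 4.** A *verifiable line* $\mathcal L$ of length $T$ consists of $T$ in binary, a string $v_0$, and circuits $\mathrm{Ver}$ and $\mathrm{Succ}$. It is promised that $\mathrm{Ver}(0,v_0)=1$, that each $t\le T$ has at most one $v$ with $\mathrm{Ver}(t,v)=1$, and that no $t>T$ has any. An *end* is a pair $(t,v)$ with $\mathrm{Ver}(t,v)=1$ and $\mathrm{Ver}(t+1,\mathrm{Succ}(t,v))=0$.

### 2.1 A Line of Length $T$ at Accuracy $1/\sqrt T$

A move of size $\omega$ in the prices is worth about $\omega^2$ in the logarithm of the Nash product. To fit $T$ steps into a bounded potential, most moves should therefore have size about $1/\sqrt T$, and larger moves should be correspondingly rare.

We write the time with $L$ digits in base $R\approx T^{1/L}$, where $L$ is a large constant. Level $k$ of the construction holds $R$ checkpoints, one for each value of the $k$-th digit. When level $k+1$ has filled its last checkpoint, it forces level $k$ to fill one more. The scales of consecutive levels differ by a factor $\rho\approx\sqrt R$, so the finest scale is about $1/\sqrt T$.

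The following intermediate problem describes what the market has to enforce.

**Definition 5.** A *graded system* has variables $x_i\in[0,1]$ with levels $\ell(i)\in[L]$, some of which are marked as *switches*. It also has a rational quadratic polynomial $F$, a power of two $\rho\ge16$, and rationals $\mu,\nu\in(0,1)$. Its *size* is the least $\Gamma$ such that

- the number of variables, $\rho$, $1/\mu$ and $1/\nu$ are at most $\Gamma$, and
- every monomial of $F$ has a coefficient of absolute value at most $\Gamma\rho^{-2k}$, where $k$ is the largest level among its variables.

A *configuration* is a point $x$ together with numbers $\xi_i\in[-2,2]$. If $i$ is not a switch, then $\xi_i=0$. If $i$ is a switch, then $\xi_i\le-1$ when $x_i\le0.4$, and $\xi_i\ge1$ when $x_i\ge0.6$. The *force* on $i$ is
$$g_i=\rho^{2\ell(i)}\,\partial_iF(x)+\mu\xi_i .$$

- Variable $i$ is *stationary* if $g_i>\nu$ implies $x_i=1$, and $g_i<-\nu$ implies $x_i=0$.
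- Variable $i$ is *at rest* if $x_i\in\{0,1\}$, or if it is a switch with $|\xi_i|<1$.

A configuration is a *solution* if the following holds for every $k\in[L]$: if all variables of levels less than $k$ are at rest, then all variables of levels $k$ and $k+1$ are stationary.

The number $\xi_i$ pushes a switch away from the middle of its range. A switch may still balance there, which is how the system accommodates unstable equilibria.

### 2.2 Many Scales with Equal Incomes

We represent a variable by the logarithm of the wage $1/\mathit{MPB}_i$ of one agent. When her wage rises, she loses shared chores to other agents, and they earn more. All direct interactions have this sign. The opposite sign is available only through the requirement that everyone earn the same amount.

**The obstacle.** This common earning is a single number that all levels share. A small movement on a coarse level shifts it by far more than the whole range of a fine level. We can cancel the shift with additional chores, but cancelling it to accuracy $\varepsilon$ by a direct discretization would take about $1/\varepsilon$ chores, which is too many. Nor can we shrink the range of the wages until the market is linear up to relative error $1/\sqrt T$, since that would square $\varepsilon$.

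**Calibration.** We make the cancellation precise only when the coarse levels are at rest. The remaining error is then a sum of functions, each depending on a few three-valued variables. We cancel these functions with chores that several agents share. The new chores have prices of their own and so cause a new error. We show that it is polynomially smaller, and that each of its terms depends on just one more variable. After $O(\sqrt L)$ rounds, the error is below $\varepsilon$.

If some level is not at rest, much finer levels may behave arbitrarily. For this reason Definition 5 asks for stationarity on only two levels at a time.

## 3 Further Related Work

The closest results are [LMT+26, KMN26]. Both reduce from finding a KKT point of a quadratic program, which is CLS-complete [FGHS24]. In [LMT+26], normalizing the prices produces the quadratic form of a complete graph, and gadgets on pairs then adjust its coefficients. Our springs in Section 5 follow the same principle. Those papers reach high precision with gadgets that use unequal earning requirements, whereas we use levels and calibration. On the algorithmic side, [CJS24] prove linear convergence to an exact equilibrium, at a rate that depends on the instance.

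For general smooth functions, finding an $\varepsilon$-stationary point needs $\Omega(1/\varepsilon^2)$ oracle queries [CDHS20]. That bound does not apply to an explicitly given market.

Verifiable lines were introduced, in a slightly different form, to base the hardness of PPAD on cryptography [AKV04, BPR15]. They were used for CLS in [HY17], and for moderately hard Nash equilibrium instances in [EFKP20]. The hybrid argument in Lemma 18 is that of [BPR15, GPS16], except that a satisfying assignment breaks the line. Obfuscation as in (A2) is constructed from well-studied assumptions in [JLS21].

Section 4 borrows nested checkpoints from [Ben89], the conflict graph from [FGL+96], and a quadratic form in the style of [MS65]. Gate weights that decay with depth are standard; see, e.g., [FGHS24].

## 4 From Verifiable Lines to Graded Systems

Fix a constant $L\ge2$ and a line $\mathcal L$ of length $T$.

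### 4.1 Records

We first split each step of the line into steps that evaluate one gate. Let $C$ be a circuit with fan-in two that computes $t+1$, $\mathrm{Succ}(t,v)$ and $\mathrm{Ver}(t+1,\mathrm{Succ}(t,v))$. Let $H=|\mathcal L|^{O(1)}$ be a power of two that exceeds its number of gates. Let $R$ be the least power of two with $R^L>H(T+1)$.

A *legal string* consists of

- a *label* $\tau=tH+g$ with $0\le g<H$, written with $L\log_2R$ bits,
- a string $v$ with $\mathrm{Ver}(t,v)=1$, and the gate values of this computation, and
- the values of the first $g$ gates of $C(t,v)$, followed by zeros for the other gates.

Each label has at most one legal string. The one with label $0$ is known, and the label $R^L-1$ has none.

Legality is a conjunction of constraints, each involving $g$ and at most three other bits. Add a trivial constraint on each single bit. Form a graph with one node for each satisfying assignment of each constraint, and join two nodes if they are inconsistent. The nodes of one constraint form a clique, which we call a *group*. Let there be $d\ge2$ groups and $D=|\mathcal L|^{O(1)}$ nodes. A *record* is an independent set of $d$ nodes, and we identify it with its indicator vector. Records correspond exactly to legal strings.

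Define $\mathrm{Next}$ on legal strings as follows. If $g<H-1$, it increments $g$ and evaluates one more gate, if any remains. If $g=H-1$, it copies the data for time $t+1$ out of $C$ and clears the values of $C$. The result is the record with the next label, unless $g=H-1$ and $(t,v)$ is an end. In that case we call the original record *final*.

For each value of $g$, each node of the result depends on a constant number of bits. So $\mathrm{Next}$ acts on indicator vectors by polynomial-size DNF formulas.

### 4.2 Registers

A *register* is a vector $X\in[0,1]^D$ indexed by the nodes. Let $|X|$ be the sum of its entries, let $S_G$ be the sum over group $G$, and let $\bar S=|X|/d$. Define
$$Q(X)=\sum_G(S_G-\bar S)^2+\sum_{\text{edges }uv}X_uX_v,\qquad \eta=\frac1{1000D^3}.$$
For $v\in G$, we have $\partial_vQ=2(S_G-\bar S)+\sum_{u\sim v}X_u$.

**Lemma 6.** *Let $c\in\mathbb R^D$. Suppose that $c_v-\partial_vQ(X)$ is nonnegative when $X_v>0$ and nonpositive when $X_v<1$.*

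1. *If $c_v<0$ for all $v$, then $X=0$.*
2. *If the support of $X$ is contained in a record $w$, and $c_v>0$ on $w$, then $X=w$.*
3. *If $c_v\le\eta$ for all $v$, and $|X|\ge d-1$, then the support of $X$ is a record. It contains no node with $c_v\le-1/2$.*
4. *Let $w$ be a record and $\beta>0$. If $0<c_v\le\eta\beta$ on $w$, and $c_v\le-\beta$ elsewhere, then $X=w$.*

*Proof.* Multiplying the conditions by $X_v$ and summing gives
$$2Q(X)\le\sum_vc_vX_v. \tag{1}$$
Since $Q\ge0$, part 1 follows.

For part 2, take $v\in w$ with $X_v$ smallest. Then $\partial_vQ\le0<c_v$, so $X_v=1$.

For part 3, we have $\bar S\ge1/2$, and (1) gives $Q\le1/(2000D^2)$. Thus $|S_G-\bar S|\le1/(40D)$, and the largest entry in each group is at least $1/(3D)$. No two of these largest nodes are adjacent, since otherwise $Q\ge1/(9D^2)$. So they form a record. Any other node $v$ is adjacent to the largest node of its group. Hence
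$$c_v-\partial_vQ\le\eta+\frac1{20D}-\frac1{3D}<0,$$
and $X_v=0$. Finally, by (1), a node with $c_v\le-1/2$ has $X_v\le2\eta D<1/(3D)$.

For part 4, suppose that $X_v>0$ for some $v\notin w$. Then $\partial_vQ\le-\beta$, so $\beta\le2\bar S$. Let $Y=\sum_{u\notin w}X_u$. By (1), $2Q+\beta Y\le\eta\beta d\bar S$. Hence $Y\le\bar S/1000$ and $Q\le\bar S^2/1000$, so every $S_G$ is within $\bar S/30$ of $\bar S$. The node of $w$ in the group of $v$ then has value more than $\bar S/2$. This gives $\partial_vQ>\bar S/2-\bar S/15>0$, a contradiction. Now apply part 2. ∎

### 4.3 Variables and Objective

Set $A=20D$, $B=2A$ and $K=(B+2)/\eta$. Let $\rho$ be the least power of two with $\rho^2\ge100RDK$.

**Cells.** For each $k\in[L]$ and $t\in\{0,\dots,R-1\}$ there is a *cell* $(k,t)$. Its variables, all of level $k$, are a register $X$, a switch $\sigma$, a latch $y$, an output $Z\in[0,1]^D$ and a pointer $P$. We write the subscript $(k,t)$ only when needed. The cell contributes $\rho^{-2k}F_{k,t}$ to $F$, where
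$$
\begin{aligned}
F_{k,t}={}&-K\Big(Q(X)+\sum_v\mathrm{bad}_v\,X_v\Big)+B\sigma\,(|X|-d)+Ay\,(\sigma-\tfrac34)\\
&+\sum_vZ_v\,(X_v+y-\tfrac32)+P\Big(\tfrac14-y-\sum_{t'<t}(1-y_{k,t'})\Big)\\
&+\mu\Big(\sum_vX_v\big((1+\tfrac\eta2)O_v-1\big)+3\sigma o\Big).
\end{aligned}
$$
It remains to define $\mathrm{bad}_v$, the *input* $(O,o)$ of level $k$, and $\mu,\nu$.

**Targets.** Read a label as $L$ digits in base $R$, most significant first. Let $v$ be a node in the trivial group of a label bit, and let this bit belong to digit $j$.

- If $j<k$, then $\mathrm{bad}_v$ is the sum of $P_{j,t'}$ over the digit values $t'$ that disagree with $v$.
- If $j=k$, then $\mathrm{bad}_v=1$ when $v$ disagrees with $t$.
- If $j>k$, then $\mathrm{bad}_v=1$ when $v$ disagrees with $R-1$.

In all other cases $\mathrm{bad}_v=0$.

Say that level $j$ *points at* $t_j$ if $P_{j,t_j}=1$ and its other pointers are $0$. Suppose that every level $j<k$ points at some $t_j$. Then $\mathrm{bad}_v\in\{0,1\}$, and a record has no bad node exactly when its label is
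$$(t_1,\dots,t_{k-1},t,R-1,\dots,R-1).$$
We call this record, if it exists, the *target* of cell $(k,t)$.

**Inputs.** For $k<L$, the input is $O=Z_{k+1,R-1}$ and $o=y_{k+1,R-1}$.

For $k=L$, we set $o=1$, and $O$ is the output of a Boolean circuit that reads the variables $P$ and $Z$. Suppose the levels point at $t_1,\dots,t_L$. If all $t_j$ are $0$, the circuit outputs the record with label $0$. Otherwise it outputs $\mathrm{Next}(Z_{j,t_j-1})$, where $j$ is the last level with $t_j>0$.

This can be done in absolute constant depth with $M=(LRD)^{O(1)}$ gates, each an AND of literals on distinct variables. A gate at depth $e\ge1$ with literals $l_1,\dots,l_r$ becomes a variable $u$ of level $L$. It contributes
$$\rho^{-2L}\,W\,u\,(l_1+\dots+l_r-r+\tfrac12),\qquad W=(100M)^{-e},$$
to $F$, where the negation of $x$ is $1-x$.

Finally, let $W_{\min}$ be the smallest gate weight, and set $\mu=W_{\min}/(200R\rho^2)$ and $\nu=\mu\eta/4$. The system has size $(LRD)^{O(1)}$.

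**Observation 7.** *The terms of $F$ outside the cells of level $k$ exert no force on the registers and switches of level $k$. They exert a force of absolute value at most $1/8-\nu$ on its latches, outputs and pointers. If the gates are stationary and the inputs of the circuit are Boolean, then all gates have their correct values.*

*Proof.* The terms $\mathrm{bad}_v$ of finer levels exert at most $2RDK/\rho^2\le1/50$ on a pointer. The cells of level $k-1$ exert at most $3R\mu\rho^2\le1/50$ on a variable of their input. The gates exert at most $1/100$ on a variable that the circuit reads. No other outside terms involve the cells of level $k$.

A gate of weight $W$ with Boolean inputs receives a force of at least $W/2$ in the correct direction. Later gates exert at most $W/100$ on it, the cells exert at most $2R\mu\le W/100$, and $\nu\le W/100$. Induction on the depth finishes the proof. ∎

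### 4.4 Every Solution Contains an End

**Lemma 8.** *Suppose that level $k$ is stationary and that every level $j<k$ points at some $t_j$. Then every cell of level $k$ is either*

- *on: its target $w$ exists, $X=Z=w$ and $\sigma=y=1$; or*
- *off: $\sigma<0.6$, $y=0$ and $Z=0$.*

*Level $k$ points at its first cell that is off. If there is none, all its pointers are $0$. Furthermore:*

1. *If $O=0$ and $o=0$, then all variables of the cells of level $k$ are at rest.*
2. *If $o=1$ and $O$ is the target of a cell, then this cell is on.*

*Proof.* By stationarity, the register of a cell satisfies the hypothesis of Lemma 6 with
$$Kc_v=B\sigma-K\,\mathrm{bad}_v+Z_v+\mu\big((1+\tfrac\eta2)O_v-1\big)+e_v$$
for some $|e_v|\le\nu$. Thus $c_v\le\eta$ for every node, and $c_v\le-1/2$ for the bad nodes. The force on the switch is
$$g_\sigma=B(|X|-d)+Ay+3\mu o+\mu\xi .$$
We obtain three facts.

- (a) If $\sigma>0$, then $g_\sigma\ge-\nu$, so $|X|\ge d-1$. By Lemma 6(3), the target $w$ exists and is the support of $X$.
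- (b) If $\sigma\ge0.4$, then also $c_v>0$ on $w$. By Lemma 6(2), $X=w$.
- (c) If $\sigma\ge0.6$, then $g_\sigma\ge\mu>\nu$ by (b), so $\sigma=1$.

A positive pointer $P_{k,t}$ requires $y_{k,t}+\sum_{t'<t}(1-y_{k,t'})\le3/8$. So at most one pointer of the level is positive. The force on $y$ is therefore within $D+9/8-\nu$ of $A(\sigma-3/4)$. The latter equals $5D$ if $\sigma=1$, and is less than $-3D$ if $\sigma<0.6$. Hence $y=1$ in the first case and $y=0$ in the second. The values of $Z$ and $P$ now follow from their forces and Observation 7.

For part 1, we only need to consider a cell that is off. If $\sigma=0$, then $X=0$ by Lemma 6(1). Otherwise $|g_\sigma|\le\nu$, and $|X|\le d$ by (a). It follows that $\xi\ge-\nu/\mu>-1$, so $\sigma>0.4$. By (b), $X=w$, and then $|\xi|\le\nu/\mu<1$.

For part 2, suppose the cell is off, and let $w=O$ be its target. If $\sigma=0$, then Lemma 6(4) with $\beta=3\mu/(4K)$ gives $X=w$. If $\sigma>0$, then (a) and Lemma 6(2) give $X=w$. In both cases $g_\sigma\ge3\mu-2\mu>\nu$. So $\sigma=1$, a contradiction. ∎

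**Theorem 9.** *In every solution of this graded system, some register equals a final record.*

*Proof.* We show by induction on $k\in[L]$ that the levels less than $k$ are at rest, and that every level $j\le k$ points at some $t_j$.

Level 1 is stationary. Its last cell has no target, so it is off. This gives the case $k=1$.

Suppose the claim holds for $k<L$. Then levels $k$ and $k+1$ are stationary, and Lemma 8 applies to both. The cells $(k+1,R-1)$ and $(k,t_k)$ have the same target label. If the first were on, Lemma 8(2) would make the second on, contrary to the choice of $t_k$. So $(k+1,R-1)$ is off, and level $k+1$ points at some cell. The input of level $k$ is zero, so level $k$ is at rest by Lemma 8(1).

The case $k=L$ shows that level $L$ is stationary, so the circuit is evaluated correctly. Let $\tau$ be the label $(t_1,\dots,t_L)$. The cell $(L,t_L)$ is off. By Lemma 8(2), the circuit does not output a record with label $\tau$. In particular $\tau>0$.

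Let $j$ be the last level with $t_j>0$. The cell $(j,t_j-1)$ is on and holds the record with label $\tau-1$. Since $\mathrm{Next}$ does not map it to a record with label $\tau$, it is final. ∎

## 5 From Graded Systems to the CEEI Model

We now embed an arbitrary graded system with $L$ levels in a market.

### 5.1 Monitors and Parameters

Call the given variables *core* variables. For each core variable $i$, each $\theta\in\{\frac14,\frac34\}$ and each sign, add a *monitor* variable $x'$ of level $\ell(i)$. Add the term
$$\pm\tfrac\nu{10}\,\rho^{-2\ell(i)}\,x'\,(x_i-\theta)$$
to $F$, and replace the tolerance $\nu$ by $\nu'=\nu/100$.

The force on a core variable changes by at most $0.4\nu$. So a core variable that is stationary in the new system is stationary in the old one. If $i$ is at rest, then $|x_i-\theta|\ge0.15$. If its monitors are also stationary, they are therefore *correct*: they equal the truth values of $x_i>\theta$ and $x_i<\theta$.

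Let $q$ be the number of variables, including monitors, and let $J=20+2\lceil\sqrt L\rceil$. Let $\Gamma$ be the least power of two that is at least four times the size of the new system and exceeds a large constant depending on $L$. In particular $\Gamma>3^J$. In this section $O(\cdot)$ hides absolute constants. Set
$$N=\Gamma^5,\qquad n=\Gamma^J,\qquad\omega_k=\frac{\rho^{-k}}{n^2},\qquad a_i=\omega_{\ell(i)},\qquad\varepsilon=\frac{\omega_L}{n^3}.$$

Write $\partial_iF=b_i+\sum_jw_{ij}x_j$, and define
$$u_i=\frac{a_i}{n\Gamma},\qquad\beta_i=u_i\rho^{2\ell(i)}b_i,\qquad\kappa_{ij}=\frac1n+\frac{w_{ij}}{n^5\Gamma a_ia_j}.$$
Let $r_i=\mu u_i$ if $i$ is a switch, and $r_i=0$ otherwise. Then $|\beta_i|$ and $r_i$ are at most $a_i/n$, and
$$\Big|\kappa_{ij}-\frac1n\Big|\le\frac1{2n}\cdot\frac{\min(a_i,a_j)}{\max(a_i,a_j)},\tag{2}$$
$$\beta_i+r_i\xi_i+\sum_j\Big(\kappa_{ij}-\frac1n\Big)a_jx_j=u_ig_i.\tag{3}$$

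### 5.2 Agent and Chore Sets

There are $n$ agents: one for each of the $q$ variables, and $n-q$ identical agents that form the *hub*.

We describe a chore by a *size* and an *offset* for each agent. Her disutility is the size times $e^{\text{offset}}$. Offsets that we do not mention equal $1$.

Given numbers $z_i$ for the variable agents, and $z=0$ for the hub, the *bid* of an agent for a chore is her $z$-value plus her offset. The *price at $z$* of a chore is its size times $e^{\text{lowest bid}}$.

An *outcome* is a vector $z$ and a complete allocation such that

- each chore goes only to agents whose bids are within $\varepsilon$ of the lowest bid, and
- for some number $h>-1$, every agent earns within a factor $e^{\pm\varepsilon}$ of $1+h$ at these prices.

**Observation 10.** *Change every disutility by a factor within $e^{\pm\varepsilon/10}$, keeping the hub agents identical. Any $(1-\varepsilon/10)$-approximate CEEI of the resulting instance gives an outcome, with $z_i=\ln(\mathit{MPB}_{\rm hub}/\mathit{MPB}_i)$.*

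*Proof.* Let $d'$ be the changed disutilities. For every chore $c$ we have $\mathit{MPB}_{\rm hub}\,p_c=\min_id'_{ic}e^{z_i}$, and the agents who do $c$ attain the minimum. So their bids are within $\varepsilon/5$ of the lowest. The price at $z$ is within a factor $e^{\pm\varepsilon/10}$ of $\mathit{MPB}_{\rm hub}\,p_c$. Take $1+h=\mathit{MPB}_{\rm hub}$. ∎

In each pair of distinct variables, call the one with the smaller $a$-value the *light end* and the other the *heavy end*, breaking ties arbitrarily. A pair with light end $i$ and heavy end $j$ is *near* if $a_j\le4Na_i$. Otherwise it is *far*, and then $a_j\ge8Na_i$. Let $\lambda_i$ be the sum of $\kappa_{ij}$ over all $j$, including $j=i$, except those that form a far pair with light end $i$. Thus $0<\lambda_i\le2\Gamma/n$.

There are five kinds of chores.

- **Common chore.** Every agent has offset $0$. Its size $\pi_0$ is fixed in Lemma 12.

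- **Private chore of $i$.** Agent $i$ has offset $0$, and the hub has offset $a_i$. Its size is
$$\pi_i=1+\beta_i+r_i-(1-\lambda_i)a_i-\sum_{j\ne i}2\kappa_{ij}\max(a_i,a_j)=1+O(\omega_1).$$

- **Staircase of $i$.** For each multiple $\theta\in(0,a_i)$ of $a_i/n^2$ with $|\theta-a_i/2|\ge2r_i$, there is a chore of size $(1-\lambda_i)a_i/n^2$. Agent $i$ has offset $0$, and the hub has offset $\theta$. A switch has two more such chores, of size $r_i$, with $\theta=a_i/2\pm2r_i$.

- **Spring with light end $i$ and heavy end $j$.** Let $\Delta=a_i/N$ if the pair is near, and $\Delta=a_j/N$ if it is far. For each odd multiple $\theta\in[-2a_j,2a_j]$ of $\Delta/2$, there is a chore of size $\kappa_{ij}\Delta$. Agent $i$ has offset $0$, and agent $j$ has offset $\theta$.

- **Corrections.** These are defined in Section 5.3.

The *load* of an agent is the sum, over the chores, of the size times the fraction that she does.

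**Lemma 11.** *Let $-\varepsilon\le z_j\le a_j+\varepsilon$ for all $j$, and allocate every chore to agents whose bids are within $\varepsilon$ of the lowest. Fix $i$. Suppose that in every far pair with light end $i$, the heavy end $j$ has $z_j$ within $a_j/n$ of some $\hat z_j\in\{0,a_j/2,a_j\}$. Put $\hat z_j=z_j$ for all other $j$. Then $\pi_i$ plus the load of $i$ from her staircase and springs equals*
$$1-z_i+\beta_i+r_i\xi_i+\sum_j\kappa_{ij}\hat z_j+O\Big(\frac{a_i}{n\Gamma^4}\Big).$$
*The number $\xi_i$ depends only on $z_i$ and the allocation of her staircase, and is $0$ unless $i$ is a switch. For a switch, $\xi_i=(z_i-a_i/2)/r_i$ if $|z_i-a_i/2|<2r_i-\varepsilon$. Otherwise $1\le|\xi_i|\le2$, and $\xi_i$ has the sign of $z_i-a_i/2$.*

*Proof.* Agent $i$ does the staircase chores with $\theta>z_i+\varepsilon$, and none with $\theta<z_i-\varepsilon$. Consider her staircase load minus $(1-\lambda_i)(a_i-z_i)-r_i$. Up to $O(\Gamma a_i/n^2)$, this quantity is

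- $r_i$ to the right of the window $[a_i/2-2r_i,\,a_i/2+2r_i]$,
- $z_i-a_i/2$ inside the window, and
- $-r_i$ to the left of it.

Within $\varepsilon$ of an end of the window, it lies between the two adjacent values, up to the same error. So her staircase load is
$$(1-\lambda_i)(a_i-z_i)-r_i+r_i\xi_i+O(\Gamma a_i/n^2),$$
with $\xi_i$ as stated.

Her load from the spring with $j$ is $\kappa_{ij}(2\max(a_i,a_j)+z_j-z_i)$, up to $\kappa_{ij}\Delta$. If $z_j-z_i$ is within $\Delta/4$ of a multiple of $\Delta$, the formula is exact once $z_j-z_i$ is replaced by that multiple. In a far pair with light end $i$ we have $a_i\le\Delta/8$, so this case applies with the multiple $\hat z_j$. In all her other pairs $\Delta\le a_i/N$, so the errors total $O(\Gamma a_i/(nN))$. Adding $\pi_i$ and using the definition of $\lambda_i$ gives the claim. ∎

### 5.3 Calibration

A *state* $s$ gives each core variable a value in $\{0,\frac12,1\}$, where only switches may take the value $\frac12$. Extend $s$ by the correct values of the monitors, and set
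$$z^s_i=a_is_i,\qquad\bar z(s)=\frac1n\sum_iz^s_i .$$
The agents in $\Phi(s)=\{i:s_i=\frac12\}$ are called *floating*. For a nonempty set $U$ of core variables, let $\ell(U)$ be its largest level.

**Corrections.** Let $f_U\ge0$ be a function of the state of $U$. To *install* $f_U$, we create one chore for each variable $i$ with $\ell(i)>\ell(U)$ and each state $s'$ of $U$ with $f_U(s')>0$. The chore has size $f_U(s')$. Its *receiver* $i$ has offset $0$. Every monitor $j$ of a variable in $U$ that equals $1$ under $s'$ has offset $-a_j/2$.

If $s$ agrees with $s'$, then at $z^s$ all these monitors bid $a_j/2\ge8a_i$, and the receiver wins. Otherwise one of them bids $-a_j/2$, and the receiver loses. So the receiver gets load exactly $f_U(s)$. Let $f$ be the sum of all installed functions.

At $z^s$, a floating agent never ties for a lowest bid. Let $\Lambda(s)$ be the total price at $z^s$ of the chores that floating agents do not win. Define the *defect*
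$$E(s)=\Lambda(s)-\big(n-|\Phi(s)|\big)\big(1+\bar z(s)+f(s)\big).$$

**Lemma 12.** *In time $n^{O(1)}$, one can choose the corrections and $\pi_0$, with all their sizes multiples of $\varepsilon^2$, so that:*

1. *$|E(s)|\le\varepsilon$ for every state $s$.*
2. *For every $k$, the installed functions with $\ell(U)\ge k$ sum to $O(\Gamma^5\omega_k/n^2)$ at every state. The total size of their chores obeys the same bound.*

*Proof.* Say that a function of the state has *arity $r$ and weight $W$* if it equals a constant plus $\sum_UE_U$, where each $E_U\ge0$ depends only on a set $U$ of at most $r$ core variables, and
$$\sum_U\frac{\max E_U}{\omega_{\ell(U)}}\le W .$$
Dependence on a monitor counts as dependence on its core variable. A term that takes both signs can be made nonnegative by adding a constant, at the cost of a factor of two in its bound. The common chore adds the constant $\pi_0$ to $E$, so we may choose $\pi_0$ last.

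*The initial defect.* Suppose that no correction is installed. Let $\Pi(s)$ be the total price at $z^s$, and let $e_i(s)$ be the total price of the chores that a floating agent $i$ wins. Then
$$E=\Big(\Pi-n-\sum_iz^s_i\Big)-\sum_{i\in\Phi}(e_i-1-\bar z).$$

In the first bracket, $\pi_ie^{z_i}-z_i$ varies by $O(\omega_1a_i)$, and the price of the staircase of $i$ varies by $O(a_i^2)$. A spring with light end $i$ and heavy end $j$ has total size $O(a_j/n)$. Its price at $z_i=0$ is a function of $s_j$ that varies by $O(a_j^2)$, and moving $z_i$ changes the price by $O(a_ia_j)$. So the first bracket has arity 2 and weight $O(\Gamma^2\omega_1)$.

Next, fix $z_i=a_i/2$. If all other $z_j$ are $0$, Lemma 11 gives agent $i$ load $1-a_i/2+O(a_i/n)$. Her disutility differs from her load by $O(a_i^2)$, and her earning is $e^{a_i/2}$ times her disutility. So $e_i-1-\bar z=O(a_i/n)$ at this point.

Moving one $z_j$ from $0$ to $z^s_j$ affects $e_i$ only through the spring between $i$ and $j$, so the effects of these moves add up.

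- If $i$ is the light end, then $e_i-\bar z$ changes by $(e^{a_i/2}\kappa_{ij}-1/n)z^s_j$. By (2), this is $O(a_i/n)$.
- If $i$ is the heavy end, her load changes by $\kappa_{ij}z^s_j$ in a near pair and by $0$ in a far pair. So $e_i-\bar z$ changes by $O(a_j/n)$.

Each term, multiplied by the indicator of $s_i=\frac12$, has weight $O(1/n)$. Hence the initial defect has arity 2 and weight at most $\Gamma^3/n$.

*One round.* Suppose that $E$ has arity $r<J$ and weight $W$. After merging terms with the same $U$, there are at most $\Gamma^r\le n$ terms $E_U$. For each of them install a function $\phi_U\ge0$ whose values are multiples of $\varepsilon^2$ and satisfy
$$0\le E_U/n-\phi_U\le2\varepsilon^2 .$$
Up to a constant, the new defect is
$$\sum_U(E_U-n\phi_U)+\sum_{i,U}\big(\mathbf 1[i\in\Phi]\,\phi_U+\Lambda_{i,U}\big),$$
where $\Lambda_{i,U}$ is the contribution to $\Lambda$ of the new chores for $U$ with receiver $i$.

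The first sum has weight at most $2n^2\varepsilon^2/\omega_L\le\varepsilon/2$. Consider a term of the second sum. If $\ell(i)\le\ell(U)$, then $\Lambda_{i,U}=0$, and the term has weight at most $\max\phi_U/\omega_{\ell(U)}$.

Now let $\ell(i)>\ell(U)$. The chores for the states that disagree with $s$ are won by monitors, and monitors never float. The prices of these chores depend only on the state of $U$ and are at most their sizes. The remaining chore contributes $\mathbf 1[i\notin\Phi]\,\phi_U(s)\,e^{z^s_i}$. So the term is the sum of

- a function of the state of $U$ with values in $[0,\,3^r\max\phi_U]$, and
- the function $\mathbf 1[i\notin\Phi]\,\phi_U(s)\,(e^{z^s_i}-1)$, with values in $[0,\,2a_i\max\phi_U]$.

In both cases the term has arity $r+1$ and weight at most $(3^r+1)\max\phi_U/\omega_{\ell(U)}$. Summing over $i$ and $U$, the new defect has arity $r+1$ and weight at most
$$\Gamma^2W/n+\varepsilon/2 .$$

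*Conclusion.* Perform $J-2$ rounds. Since $\Gamma^3/n\le n^{-1/2}$, the final weight is at most $n^{-(J-1)/2}+\varepsilon$. This is at most $2\varepsilon$, because $\varepsilon\ge\Gamma^{-L-5J}$ and $J(J-11)\ge2L$. So $E$ varies by at most $2\varepsilon\omega_1$, and a suitable $\pi_0$ gives part 1.

The installed functions have total weight $O(\Gamma^3/n^2)$, and each creates at most $3^Jq\le\Gamma^2$ chores. This gives part 2.

Every value of every $E_U$ is an explicit sum of $n^{O(1)}$ terms of the form $ye^{y'}$ with $y,y'$ rational. We need these values only to $O(\log(1/\varepsilon))$ bits, which gives the running time. ∎

The staircases, springs and corrections have total size $O(\Gamma\omega_1)$. At any $z^s$, every lowest bid is $O(\omega_1)$. So Lemma 12(1), applied to a state without floating agents, shows that all chores together have size $n(1+O(\omega_1))$. In particular, $\pi_0=n-q+O(1)$.

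### 5.4 Every Outcome Gives a Solution

Fix an outcome, and let $\mathrm{load}_i$ be the load of agent $i$.

**Lemma 13.** *For every variable $i$, we have $-\varepsilon\le z_i\le a_i+\varepsilon$ and*
$$\mathrm{load}_i=1+h-z_i+O(a_i/n^2).\tag{4}$$
*No agent does a chore for which her offset is $1$.*

*Proof.* Let $\zeta\le0$ be the smallest $z$-value, including that of the hub. The common chore has price $\pi_0e^\zeta$, and all other chores together have price at most $(q+1)e^{\zeta+1}$. The variable agents earn at most a $2q/n$ fraction of the total. So the hub does part of the common chore, and $\zeta\ge-\varepsilon$. It follows that $1+h\ge1/2$.

If $z_i>a_i+\varepsilon$, then $i$ does no part of the common chore or of any private chore. Every lowest bid is at most $1$, so she earns $O(\Gamma\omega_1)$. This is a contradiction.

All lowest bids are now $O(\omega_1)$. Hence agents with offset $1$ receive nothing, the total price is $n(1+O(\omega_1))$, and $h=O(\omega_1)$.

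Agent $i$ earns $e^{z_i}$ times her disutility, up to a factor $e^{\pm\varepsilon}$. Among the chores she can do, her offset is nonzero only when she is the heavy end of a spring or a monitor in a correction. These chores have total size $O(a_i)$, and her offsets for them are $O(a_i)$. So her disutility is $\mathrm{load}_i+O(a_i^2)$. Therefore $\mathrm{load}_i=(1+h)e^{-z_i}+O(a_i^2+\varepsilon)$, which gives (4). ∎

Define $x_i=0$ if $z_i\le\varepsilon$, $x_i=1$ if $z_i\ge a_i-\varepsilon$, and $x_i=z_i/a_i$ otherwise. With the numbers $\xi_i$ of Lemma 11, this is a configuration.

For the next two lemmas, fix $k$. Suppose that the core variables of levels less than $k$ are at rest and that their monitors are correct. Define a state $s$ as follows. On these core variables, $s_i=x_i$ if $x_i\in\{0,1\}$, and $s_i=\frac12$ otherwise. On all other core variables, $s_i=0$.

A floating agent $j$ then has level less than $k$ and $|z_j-z^s_j|<r_j$. Every other agent $j$ of level less than $k$ has $|z_j-z^s_j|\le\varepsilon$. Put $\tilde z_j=z^s_j$ if $\ell(j)<k$, and $\tilde z_j=z_j$ otherwise. We write $\approx$ for equality up to $O(\omega_k/(n\Gamma^4))$.

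**Lemma 14.** *We have $h\approx\frac1n\sum_j\tilde z_j+f(s)$.*

*Proof.* The agents that do not float earn $(n-|\Phi|)(1+h)+O(n\varepsilon)$ in total. We compare this amount with $\Lambda(s)$.

Set aside the near springs that have an end of level at least $k$. Their total size is $O(\Gamma^2N\omega_k/n)=O(\Gamma^7\omega_k/n)$.

For every other chore, we claim that a floating agent does all of it if she wins it at $z^s$, and none of it otherwise.

- For the common chore and her private chore, her bid differs from the deciding bid by about half of her $a$-value.
- In her staircase, every $\theta$ is at distance at least $2r_j$ from $z^s_j$, while $z_j$ is within $r_j$ of $z^s_j$.
- In a near spring that was not set aside, the difference of the two $z$-values is a multiple of $\Delta$ at $z^s$. At $z$, it differs from this multiple by $O(N^2\Delta/n)<\Delta/4$.
- In a far spring with a floating end, the heavy end $j$ has level less than $k$. At both $z$ and $z^s$, the heavy value minus the light value is within $\Delta/4$ of $z^s_j$.
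- In a correction with a floating receiver, all the monitors are within $\varepsilon$ of their values in $z^s$.

It remains to compare the prices of the chores that floating agents do not win. Their lowest bids come from agents that do not float, and such bids differ between $z$ and $z^s$ by $O(\omega_k)$. The price of the common chore changes by $O(n\varepsilon)$. The price of the private chore of $j$ changes by $\tilde z_j-z^s_j+O(\omega_1\omega_k+\varepsilon)$. All other prices change by $O(\Gamma\omega_1\omega_k)$ in total. Hence
$$(n-|\Phi|)(1+h)=\Lambda(s)+\sum_j(\tilde z_j-z^s_j)+O(\Gamma^7\omega_k/n).$$
Apply Lemma 12(1) and divide by $n-|\Phi|$. Dividing the sum by $n$ instead costs $O(\Gamma^2\omega_k/n^2)$. Since $n\ge\Gamma^{20}$, the claim follows. ∎

**Lemma 15.** *Every variable $i$ of level $k$ or $k+1$ is stationary with tolerance $\nu'$.*

*Proof.* Let $\mathrm{base}_i$ be the load that $i$ would have if she did all of her private chore and none of the common chore, with her other chores unchanged.

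In a far pair with light end $i$, the heavy end has level less than $k$, because $8N>\rho$. So Lemma 11 applies. Replacing $\hat z_j$ by $\tilde z_j$ in the near pairs costs $O(\Gamma Na_i/n^2)\approx0$.

Each installed function with $\ell(U)<k$ gives $i$ load exactly $f_U(s)$. Every other correction that she can do, as a receiver or as a monitor, has $\ell(U)\ge k$. By Lemma 12(2), her total load from corrections is $\approx f(s)$. Therefore
$$
\begin{aligned}
\mathrm{base}_i&\approx1-z_i+\beta_i+r_i\xi_i+\sum_j\kappa_{ij}\tilde z_j+f(s)\\
&\approx1+h-z_i+\beta_i+r_i\xi_i+\sum_j\Big(\kappa_{ij}-\frac1n\Big)\tilde z_j&&\text{(by Lemma 14)}\\
&\approx\mathrm{load}_i+u_ig_i&&\text{(by (3) and (4))}.
\end{aligned}
$$
The last step also uses (2) and $|\tilde z_j-a_jx_j|\le a_j/n$.

Since $u_i\ge\omega_k/(n\Gamma^2)$, the error is $O(u_i/\Gamma^2)$, which is less than $\nu'u_i$. If $x_i>0$, then $i$ does none of the common chore. So $\mathrm{base}_i\ge\mathrm{load}_i$, and $g_i\ge-\nu'$. If $x_i<1$, then she does all of her private chore. So $\mathrm{base}_i\le\mathrm{load}_i$, and $g_i\le\nu'$. ∎

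**Theorem 16.** *In every outcome, the core variables form a solution of the given graded system.*

*Proof.* Suppose that the core variables of levels less than $k$ are at rest. Apply Lemma 15 for $k'=1,\dots,k$ in turn. For $k'<k$, it makes the monitors of level $k'$ stationary, and hence correct, as the next application requires. The last application shows that levels $k$ and $k+1$ are stationary. ∎

## 6 The Lower Bound

**Proof of Theorem 1.** Apply Section 5 to the system of Section 4. Here the constants in the exponents are absolute, while multiplicative constants may depend on $L$.

We have $R^L\le2^LH(T+1)$ and $\rho^2\le R\,|\mathcal L|^{O(1)}$. Therefore
$$\Gamma\le T^{O(1/L)}|\mathcal L|^{O(1)},\qquad n\le T^{O(1/\sqrt L)}|\mathcal L|^{O(\sqrt L)},$$
$$1/\varepsilon=\rho^Ln^5\le T^{1/2+O(1/\sqrt L)}|\mathcal L|^{O(L)}.$$
The market has at most $n^3$ chores and is built in time $n^{O(1)}$.

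All disutilities lie in $[\varepsilon^2/2,\,3n]$. Round them either to multiples of $\varepsilon^4$ or to powers of $1+\varepsilon/10$. Observation 10 applies in both cases. Multiplying all disutilities by one number does not change the equilibria, so we can scale them to integers, or to nonnegative powers, of magnitude $\mathrm{poly}(1/\varepsilon)$.

From the leading bits of the prices of a $(1-\varepsilon/10)$-approximate CEEI, compute every $z_i$ to within $\varepsilon$, and round $z_i/a_i$ to the nearest integer. By Theorems 9 and 16, some register now holds a final record, and we find it by testing them all. Taking $L$ large enough in terms of $\gamma$, and renaming $\varepsilon/10$ as $\varepsilon$, gives the theorem. ∎

**Corollary 17.** *If either algorithm described in Theorem 2 exists, then for some $\delta'>0$ a bounded-error randomized algorithm finds an end of every verifiable line in time $T^{1-\delta'}|\mathcal L|^{O(1)}$.*

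*Proof.* We may assume that $\delta\le1\le c$. Run the algorithm on the instance of Theorem 1, with $\alpha=\varepsilon$ in the rounded case. The total time is $T^{c\gamma+(2-\delta)(1/2+\gamma)}|\mathcal L|^{O(1)}$. For $\gamma=\delta/(4c+8)$, the exponent of $T$ is at most $1-\delta/4$. ∎

We now recall the cryptographic tools, for security parameter $\lambda$.

- An *indistinguishability obfuscator* maps a circuit to an equivalent circuit in randomized polynomial time. The obfuscations of two equivalent circuits of equal size are computationally indistinguishable.
- A *puncturable pseudorandom function* $\mathsf F$ has, for each input $t$, a punctured key that evaluates $\mathsf F$ everywhere except at $t$. Given this key, $\mathsf F(t)$ is indistinguishable from a uniform $\lambda$-bit string. Such functions exist if pseudorandom generators do; see [SW14].

**Lemma 18.** *Under (A1) and (A2), for no $\delta>0$ does a bounded-error randomized algorithm find an end of every verifiable line in time $T^{1-\delta}|\mathcal L|^{O(1)}$.*

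*Proof.* Suppose there is such an algorithm, with $\delta\le1$. Let $\varphi$ be a CNF formula, and number its assignments $0,\dots,T-1$. Let $\lambda=\lceil T^\beta\rceil+|\varphi|$ for a small constant $\beta>0$. Let $\mathsf G$ be the injective generator, and choose a random key for $\mathsf F$. On input $(t,v)$, the circuit $\mathsf C$ acts as follows.

1. If $t>T$ or $\mathsf G(v)\ne\mathsf G(\mathsf F(t))$, it rejects.
2. Otherwise, if $t=T$ or $t$ satisfies $\varphi$, it outputs a special symbol that is always rejected.
3. Otherwise it outputs $\mathsf F(t+1)$.

Pad $\mathsf C$ to a size $\mathrm{poly}(\lambda)$ that accommodates all the circuits below, and obfuscate it. Let $\mathrm{Ver}$ test that the obfuscated circuit does not reject, let $\mathrm{Succ}$ be its output, and let $v_0=\mathsf F(0)$. Since $\mathsf G$ is injective, this is a verifiable line.

Run the algorithm for its time bound. Answer "unsatisfiable" exactly when it returns a pair $(T,v)$ that $\mathrm{Ver}$ accepts. This takes time $T^{1-\delta}\lambda^{O(1)}$, which is at most $T^{1-\delta/2}|\varphi|^{O(1)}$ for small $\beta$. If $\varphi$ is unsatisfiable, the only end is at time $T$, so the answer is correct with probability at least $2/3$.

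Now let $t^*$ satisfy $\varphi$. For $t^*\le u\le T$, let $\mathsf C_u$ be $\mathsf C$ modified to reject whenever $t^*<t\le u$. Thus $\mathsf C_{t^*}$ is $\mathsf C$. For $u<T$, the circuit $\mathsf C_u$ never reaches step 3 at time $u$. So it uses $\mathsf F(u+1)$ only through $y=\mathsf G(\mathsf F(u+1))$. We pass to $\mathsf C_{u+1}$ in four indistinguishable steps.

1. Puncture the key at $u+1$ and hardwire $y$. The function computed is unchanged.
2. Replace $\mathsf F(u+1)$ in the definition of $y$ by a uniform string.
3. Replace $y$ by a uniform string of length $2\lambda$.
4. Except with probability $2^{-\lambda}$, this $y$ has no preimage under $\mathsf G$. The circuit is then equivalent to $\mathsf C_{u+1}$, so replace it by $\mathsf C_{u+1}$.

Since $T\le\lambda^{1/\beta}$, both the number of steps and our running time are polynomial in $\lambda$. The probability of answering "unsatisfiable" therefore differs negligibly between $\mathsf C$ and $\mathsf C_T$. For $\mathsf C_T$ it is zero. So we decide satisfiability with bounded error, contradicting (A1). ∎

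Theorem 2 follows from Corollary 17 and Lemma 18.

**The matching upper bound.** For completeness, we recall why the method of [CKMN24] meets Definition 3 in time $\mathrm{poly}(|I|)/\varepsilon^2$ in our model. It moves between vertices of the fixed polyhedron
$$\Big\{(\beta,p):\ p_j\le\beta_id_{ij}\text{ for all }i,j,\quad\sum_jp_j=n\Big\},$$
so all its numbers have polynomial length. From $\beta$, it moves to a vertex $(\beta',p')$ that minimizes $\sum_i\beta'_i/\beta_i$. Let the minimum be $n\theta$, where $\theta\le1$.

The optimal dual multipliers, divided by $\theta$, form a complete allocation along minimum pain per buck chores at $p'$. In it, agent $i$ earns $\beta'_i/(\theta\beta_i)$. These earnings average $1$. If one of them lies outside $[1-\varepsilon,1+\varepsilon]$, then $\prod_i\beta'_i\le e^{-\Omega(\varepsilon^2)}\prod_i\beta_i$. Since $\beta_i\ge n/(m\max_jd_{ij})$ throughout, this happens at most $\mathrm{poly}(|I|)/\varepsilon^2$ times. Under (A1) and (A2), the optimal exponent of $1/\varepsilon$ is therefore exactly 2.
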